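# Networks of Orthogonal Broadcast Channels: Correlated Sources, Separation and When the Cut-Set Bound Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lossless multicast of correlated discrete memoryless sources over a finite network of independent, non-interfering discrete memoryless broadcast channels. Cycles are allowed, and every sink wants every source. We show that the cut-set bound gives the optimal rate whenever each channel is physically degraded and all its receivers, except possibly the strongest, are sinks. We then allow arbitrary channel laws and classify all topologies. Two graph conditions decide whether the cut-set bound is always tight, sometimes loose by a bounded factor, or loose by arbitrarily large factors. The achievability results come from a separation theorem: if the receivers of each channel are ordered and all but the first are sinks, then each receiver may be treated as already knowing the messages addressed only to its predecessors. The proof interleaves many copies of a network code on different time scales.

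## I. Introduction

Consider a network whose nodes observe correlated data and communicate over noisy broadcast channels. Some nodes, called sinks, must reconstruct all the data. The channels are orthogonal: one transmission may be heard by several nodes, but different transmissions do not interfere.

Timo, Lechner, Ong and Johnson [1] solved this problem for a star, in which users reach a relay over point-to-point uplinks and the relay answers over one broadcast channel. Their conditions coincide with the cut-set bound. Following Tuncel [2], they serve every user at the full mutual information of its own link, even though the users generally cannot decode independent messages at those rates. A user obtains only a list of candidates from the channel, and it resolves the list with its own data.

This argument relies on the broadcast being the last hop. In a network with cycles, a receiver may have to forward what it hears before it can obtain the information that resolves its list. We ask how far the result of [1] survives this difficulty.

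The cut-set bound is known to be tight for networks of point-to-point channels [3]–[5], for networks of deterministic broadcast channels [6], [7], and for erasure networks whose sinks know the erasure patterns [8]. For other noisy channels, compress-forward schemes [7], [9] pay for forwarding noise.

The closest decode-forward results are the following. Gündüz *et al.* [10] treat one source with side information and relays that decode in a fixed order. Their scheme is optimal when the whole network and the side information are degraded in that order, or when all nodes are sinks and at most one relays. They also show that backward decoding can replace Tuncel's joint decoder. Xie [11] treats independent messages wanted by all nodes. He allows interference, but requires each cut to contain one node that can absorb the entire flow across it. Circular waiting among decoders is a recognised obstacle for decode-forward schemes [12].

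We remove this obstacle for orthogonal networks in which the weaker receivers of each broadcast are sinks. Across every cut simultaneously, each channel then contributes the mutual information of its best receiver on the far side. This meets the cut-set bound for physically degraded channels. It also lets us determine exactly which topologies, like the star of [1], meet the bound for all sources and channels.

*Paper Outline:*

- **Section II:** We define the problem and state the achievable rate, the optimality theorem and the classification of topologies.
- **Section III:** We define a channel-coding problem with message cognition and a noiseless source-coding problem, and we state the separation theorem that joins them.
- **Appendices:** We prove the separation theorem, the converse and the classification.

*Notation:* Sets are written in script and sequences in boldface. A set in a superscript denotes a tuple, so $W^{(\mathcal U)}=(W^{(v)})_{v\in\mathcal U}$. Logarithms have base two, $h$ is the binary entropy function, and all alphabets are finite.

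## II. Joint Source-Channel Coding

### A. Setup

A *topology* consists of a finite set $\mathcal V$ of nodes, a nonempty set $\mathcal T\subseteq\mathcal V$ of sinks, and a finite set of channels. Channel $e$ has a transmitter $u(e)$ and a nonempty set of receivers $\mathcal R(e)\subseteq\mathcal V\setminus\{u(e)\}$. Put $d=\max_e|\mathcal R(e)|$. Paths are taken in the directed graph with an arc from each transmitter to each of its receivers. A single node counts as a path.

A *network* on this topology gives each channel a discrete memoryless law, with input $X^{(e)}$ and outputs $Y^{(e,b)}$, $b\in\mathcal R(e)$. Different channels act independently. The noises at the receivers of one channel may be dependent.

A *source* emits i.i.d. copies of an arbitrarily distributed tuple $W=(W^{(v)})_{v\in\mathcal V}$. Components may be constant. We assume that some sink cannot compute $W$ from its own component.

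In a $(k,n)$-*code*, each node first observes $k$ symbols of its component. Every channel is then used $n$ times, in parallel. Each input is a function of its transmitter's data and earlier channel outputs. Finally, each sink estimates the whole source block. Let $P_{\rm e}$ be the probability that some sink errs.

**Definition 1.** A rate $\kappa$ is *achievable* if, for each $\epsilon>0$, there are $(k,n)$-codes with $k$ arbitrarily large, $k/n\ge\kappa$ and $P_{\rm e}\le\epsilon$. The supremum of the achievable rates is $\kappa^*$.

A *cut* is a set $\mathcal U\subseteq\mathcal V$ that contains a sink. It is the receiving side. Given an input distribution for each channel, define

$$
C^+(\mathcal U)=\sum_{e:\,u(e)\notin\mathcal U} I\big(X^{(e)};Y^{(e,\mathcal R(e)\cap\mathcal U)}\big),
$$

$$
C^-(\mathcal U)=\sum_{e:\,u(e)\notin\mathcal U}\ \max_{b\in\mathcal R(e)\cap\mathcal U} I\big(X^{(e)};Y^{(e,b)}\big).
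$$

Channels with no receiver in $\mathcal U$ contribute zero. The *cut-set bound* $\kappa_{\rm cs}$ is the largest $\kappa$ for which some input distributions satisfy

$$
\kappa\,H(W|W^{(\mathcal U)})\le C^+(\mathcal U)\quad\text{for every cut }\mathcal U. \tag{1}
$$

The standard converse $\kappa^*\le\kappa_{\rm cs}$ is proved in Appendix B.

### B. Main Results

**Theorem 1.** Fix the input distributions. Suppose that, on each channel, every receiver is a sink, except possibly one whose mutual information $I(X^{(e)};Y^{(e,b)})$ is largest. If

$$
\kappa\,H(W|W^{(\mathcal U)})\le C^-(\mathcal U)\quad\text{for every cut }\mathcal U, \tag{2}
$$

then $\kappa^*\ge\kappa$.

**Theorem 2.** Suppose that every channel is of one of the following kinds.

1. It is *physically degraded*: for some ordering $b_1,b_2,\ldots$ of its receivers, $X^{(e)}\to Y^{(e,b_1)}\to Y^{(e,b_2)}\to\cdots$ is a Markov chain for every input distribution. All receivers other than $b_1$ are sinks.
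2. It is *semi-deterministic*: it has two receivers, and $Y^{(e,b_1)}$ is a function of $X^{(e)}$. The receiver $b_2$ is a sink.

Then $\kappa^*=\kappa_{\rm cs}$ for every source.

Point-to-point channels are of the first kind. The orderings on different channels need not be related.

The next theorem places no restriction on the channel laws.

**Definition 2.** A *cluster* is a set $\mathcal Z$ of nodes that contains a sink, and in which every node has a path inside $\mathcal Z$ to every sink of $\mathcal Z$. A receiver of channel $e$ is *useful* if it has a path to a sink that avoids $u(e)$.

Consider two conditions on the topology.

- **(T1)** No channel has its transmitter outside a cluster and two receivers inside it.
- **(T2)** If a channel has two or more useful receivers, then all of its useful receivers are sinks.

**Theorem 3.** Fix a topology.

- (a) If (T1) and (T2) hold, then $\kappa^*=\kappa_{\rm cs}$ for every network and source on it.
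- (b) If (T1) holds and (T2) fails, then $\kappa^*\ge\kappa_{\rm cs}/d$ for every network and source, and $\kappa^*<\kappa_{\rm cs}$ for some network and source.
- (c) If (T1) fails, then for every $\epsilon>0$ some network and source have $\kappa_{\rm cs}\ge1$ and $\kappa^*\le\epsilon$.

Theorems 1 and 2 are derived in Section III. Theorem 3 is proved in Appendices C and D.

### C. Remarks

*The tight topologies:* Under (T2), condition (T1) says that no two useful receivers of one channel can reach each other without passing through its transmitter. Indeed, two such paths would form a cluster. Conversely, two receivers in a cluster that omits the transmitter are useful, so they are sinks and reach each other inside the cluster.

In the star of [1], users reach one another only through the relay, so Theorem 3(a) recovers [1, Thm. 1]. It also covers acyclic topologies whose broadcasts are heard only by sinks, and two-way trees in which every node is a sink.

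*Direct links:* Suppose that the users of [1] overhear each other's uplinks. If each uplink is physically degraded with the relay first, and the downlink is physically degraded, then Theorem 2 gives the optimal rate. The relay need not recover the sources.

*Unknown noise dependence:* Condition (2) involves only the marginal channels. Suppose that these are stochastically degraded, as for binary symmetric links, and that the weaker receivers are sinks. The physically degraded joint law has $C^+=C^-$. Hence (2), optimised over the inputs, gives exactly the smallest value of $\kappa^*$ over all joint laws with these marginals.

*Earlier bounds:* A small network already separates (2) from the general bounds cited in Section I.

**Example 1.** Let $p<1/2$ satisfy $h(p)=1/2$. The *test channel* has two input bits. One receiver sees them exactly. The other sees them through independent binary symmetric channels with crossover probability $p$. The uniform input gives mutual informations $2$ and $1$.

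Let nodes $u$ and $u'$ observe the same two fair bits, and let the other nodes have no data. Node $u$ uses a test channel with clean receiver $b$ and noisy receiver $a$. Node $u'$ does the same with $b'$ and $a'$. Join $a$ and $a'$ by a noiseless one-bit link in each direction, and make every node a sink.

Theorem 2 gives $\kappa^*=1$. If one node had to absorb the whole flow into $\{a,a'\}$, the rate would be at most $1/2$. Compress-forward bounds also fall short of one, because describing the noise at $a$ is charged to the cut $\{a'\}$, which has no slack.

*Limitations:* Neither the channel assumption nor the sink assumption of Theorem 2 can simply be dropped; see Examples 2 and 3. We do not determine $\kappa^*$ for general channels in cases (b) and (c), which include the primitive relay channel. Our codes have extremely long delay, and we make no claim about their practicality.

## III. Separate Source-Channel Coding

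An interface with one message per node is suboptimal even for the star [1, App. B]. It was suggested in [1] that a node might instead address a message to each subset of nodes. We use such messages on each channel, together with a triangular pattern of message cognition in the sense of [13], [14].

### A. Channel Coding

Fix a channel $e$ and an ordering $b_1,\ldots,b_{d_e}$ of its receivers. Write $X$ and $Y_i$ for its input and outputs. For each nonempty $\mathcal A\subseteq\{1,\ldots,d_e\}$, the transmitter has an independent uniform message $M_{\mathcal A}$ of $\lfloor nr_{\mathcal A}\rfloor$ bits. Receiver $b_i$

- is given every $M_{\mathcal A}$ with $\max\mathcal A<i$, and
- must decode every $M_{\mathcal A}$ with $i\in\mathcal A$.

**Definition 3.** The *cognition region* $\mathcal C_e$ is the closure of the set of rate tuples $(r_{\mathcal A})$ for which there are length-$n$ codes whose average error probability vanishes as $n\to\infty$.

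**Lemma 1.** Fix an input distribution.

- (a) Put $I_i=I(X;Y_i)$ and $I_{d_e+1}=0$. If $I_1\ge\cdots\ge I_{d_e}$, then $\mathcal C_e$ contains the tuple with $r_{\{1,\ldots,j\}}=I_j-I_{j+1}$ and all other rates zero.
- (b) If $d_e=2$ and $Y_1$ is a function of $X$, then $\mathcal C_e$ contains
$$
r_{\{1\}}=H(Y_1|Y_2),\qquad r_{\{1,2\}}=I(Y_1;Y_2),\qquad r_{\{2\}}=I(X;Y_2|Y_1).
$$

*Proof:* Both parts are standard random-coding arguments; see [2], [13], [15]. Scale all rates by a factor $\eta<1$.

For (a), draw an independent i.i.d. codeword for every message tuple. Receiver $b_i$ knows the messages with $j<i$. It therefore searches a random codebook of rate at most $\eta I_i$, and it succeeds with high probability.

For (b), draw i.i.d. cloud centres from $P_{Y_1}$, indexed by $(M_{\{1\}},M_{\{1,2\}})$. Superimpose codewords drawn from $P_{X|Y_1}$, indexed by $M_{\{2\}}$. Receiver $b_1$ observes the cloud centre, and the centres have rate $\eta H(Y_1)$. Receiver $b_2$ knows $M_{\{1\}}$. It faces a superposition code with satellite rate $\eta I(X;Y_2|Y_1)$ and total rate $\eta I(X;Y_2)$. Both receivers succeed with high probability. ∎

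### B. Source Coding

Replace channel $e$ by noiseless *pipes*. Pipe $(e,\mathcal A)$ has rate $r_{e,\mathcal A}$, starts at $u(e)$, and is heard by the receivers $b_i$ with $i\in\mathcal A$. Let $r(\mathcal U)$ be the total rate of the pipes that start outside $\mathcal U$ and are heard inside it.

A *$D$-round source code* sends $\lfloor nr_{e,\mathcal A}\rfloor$ bits on each pipe in each round. Each message is a deterministic function of the sender's *view*, which consists of its data and the messages it heard in earlier rounds. After round $D$, each sink estimates the source block. A node that knows the block can recompute every message of the code.

The next lemma is a form of the multicast theorem of [4], [5]. We include a proof that covers cycles.

**Lemma 2.** Let $\kappa>0$, and suppose that $\kappa H(W|W^{(\mathcal U)})<r(\mathcal U)$ for every cut with $H(W|W^{(\mathcal U)})>0$. For some fixed $D$, there are $D$-round source codes for $k=\lfloor\kappa Dn\rfloor$ symbols whose error probability vanishes as $n\to\infty$.

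*Proof:* Choose $\gamma>1$ with $r(\mathcal U)\ge\gamma\kappa H(W|W^{(\mathcal U)})$ for every cut. Then choose $D$ and $\delta>0$ with

$$
(D-|\mathcal V|)\gamma>D(1+\delta). \tag{3}
$$

Draw all message functions independently and uniformly at random. Sink $t$ looks for a unique $\delta$-typical source block, in the sense of [15, Ch. 2], that would produce its view.

Fix a typical true block $\mathbf w$ and a different typical block $\tilde{\mathbf w}$. Let $\mathcal U_s$ be the set of nodes whose views after round $s$ agree under the two blocks. Sink $t$ confuses the blocks only if

$$
\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots\supseteq\mathcal U_D\ni t.
$$

Fix such a chain and put $H_0=H(W|W^{(\mathcal U_0)})$. At most $2^{kH_0(1+\delta)}$ typical blocks agree with $\mathbf w$ on $\mathcal U_0$. If $H_0=0$, the only one is $\mathbf w$, so we may assume $H_0>0$.

In at least $D-|\mathcal V|$ rounds we have $\mathcal U_s=\mathcal U_{s-1}$. In such a round, every pipe entering $\mathcal U_s$ maps two different views to the same message. Given the earlier rounds, this has probability at most

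$$
2^{-nr(\mathcal U_s)+O(1)}\le2^{-n\gamma\kappa H_0+O(1)},
$$

because $\mathcal U_s\subseteq\mathcal U_0$. The chain therefore contributes at most

$$
2^{\,n\kappa H_0[D(1+\delta)-(D-|\mathcal V|)\gamma]+O(1)}
$$

to the error probability, and this vanishes by (3). There are finitely many chains and sinks, and the true block is typical with high probability. Some choice of the functions performs at least as well as the average. ∎

### C. Separate Source and Channel Coding

**Theorem 4.** Order the receivers of each channel, and suppose that all but the first are sinks. Choose a rate tuple in each $\mathcal C_e$. If

$$
\kappa H(W|W^{(\mathcal U)})\le r(\mathcal U)\quad\text{for every cut }\mathcal U,
$$

then $\kappa^*\ge\kappa$.

The two kinds of code cannot simply be concatenated. A sink learns the messages that its channel decoder needs only when the source code has finished. The source code, in turn, cannot finish until that decoder has run. Appendix A breaks this circle.

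*Proof of Theorems 1 and 2:* Consider the pipes of Lemma 1(a). Those heard by a set of receivers with smallest index $i$ have total rate

$$
\sum_{j\ge i}(I_j-I_{j+1})=I_i.
$$

Order the receivers by decreasing mutual information, with any non-sink first. Then $r(\mathcal U)=C^-(\mathcal U)$, and Theorem 4 gives Theorem 1.

For a physically degraded channel, taken in its order of degradation, $I_i$ is also the mutual information between the input and all outputs of the set. For the pipes of Lemma 1(b), the total rates heard by $\{b_1\}$, $\{b_2\}$ and $\{b_1,b_2\}$ are $I(X;Y_1)$, $I(X;Y_2)$ and $I(X;Y_1,Y_2)$. Thus, under the assumptions of Theorem 2, any input distributions give $r(\mathcal U)=C^+(\mathcal U)$. Theorem 4 and the converse complete the proof. ∎

## Appendix A: Proof of Theorem 4

### 1) Proof Outline

We run many copies of the source code, called *jobs*. One channel codeword carries messages from several jobs. With two receivers, for example, the message for $b_1$ alone belongs to a fast job, and the messages for $b_2$ belong to a slow job. Receiver $b_2$ postpones decoding until the fast job has finished, which delays the slow job by only one of its own rounds.

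The idea is related to nested backward decoding [10], [16]. Here, however, every job must play every role in every round, and almost no codeword may be left partly empty. The next lemma provides a suitable timetable.

### 2) Preliminaries

Distributions of the following kind are known; see the order-statistics-indistinguishable distributions of Gravin, Sun and Tang [17]. We give a proof for completeness. Distances between laws are in total variation.

**Lemma 3.** For every $m\ge1$ and $\epsilon>0$, there is a random tuple of positive integers $\tau_1<\cdots<\tau_m$, with finite support and rational probabilities, such that any two subtuples of equal length have laws within $\epsilon$ of each other.

*Proof:* Fix an integer $K\ge2$. We first show by induction on $m$ that the $m$ laws obtained by deleting one entry can be made pairwise within $2m/K$. For $m=1$, take $\tau_1=1$.

Let $y_1<\cdots<y_{m-1}$ be the tuple constructed for $m-1$, and let $\bar y$ be the largest value that its entries can take. Given $y$, independently draw

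- a start $\tau_1$, uniform on $\{1,\ldots,K^{\bar y+1}\}$, and
- gaps $g_i=\tau_{i+1}-\tau_i$, uniform on $\{1,\ldots,K^{y_i}\}$.

Let $\Psi_j$ be the law of the shorter tuple produced by this rule after $y_j$ has been deleted from $y$, with $\bar y$ unchanged. By induction and data processing, the laws $\Psi_j$ are pairwise within $2(m-1)/K$. There are three cases.

- Deleting $\tau_m$ gives exactly $\Psi_{m-1}$.
- Deleting $\tau_i$, for $1<i<m$, replaces two gaps by $g_{i-1}+g_i$. Given $y$, this sum has a law within $K^{y_{i-1}-y_i}\le1/K$ of that of $g_i$. The result is within $1/K$ of $\Psi_{i-1}$.
- Deleting $\tau_1$ removes $g_1$ and moves the start to $\tau_1+g_1$. The result is within $1/K$ of $\Psi_1$.

This completes the induction.

Now suppose that two index sets differ only in that one contains $i$ and the other contains $i+1$. Their subtuples are the same projection of the tuples with $\tau_{i+1}$ and $\tau_i$ deleted, respectively. Their laws are therefore within $2m/K$. Any two index sets of equal size are joined by at most $m^2$ such moves. Take $K\ge2m^3/\epsilon$. ∎

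### 3) Code Construction

Assume $\kappa>0$. After decreasing $\kappa$ slightly and perturbing the rates, we may assume that channel codes with vanishing error exist at these rates and that Lemma 2 applies. Fix its $D$, and fix $\epsilon>0$.

Apply Lemma 3 with $m=(D+1)d$. Since the probabilities are rational, there is a list of $N$ tuples, with repetitions, whose empirical law is the law in the lemma. The list does not depend on $n$.

Create one job for each listed tuple. Each job runs the source code on its own block of $k=\lfloor\kappa Dn\rfloor$ symbols. Write its tuple as

$$
\tau_{1,1}<\cdots<\tau_{1,d}<\tau_{2,1}<\cdots<\tau_{D+1,d}.
$$

For each job, each round $s\le D$ and each $j\le d$, form a *parcel of class $j$*. It consists of that job's round-$s$ messages on all pipes $(e,\mathcal A)$ with $\max\mathcal A=j$. Give it the *label*

$$
(\tau_{s,1},\ldots,\tau_{s,j},\ \tau_{D+1,j+1},\ldots,\tau_{D+1,d}). \tag{4}
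$$

Let $N_j(\sigma)$ count the parcels of class $j$ with label $\sigma$. Every label is a subtuple of length $d$. Thus $N_j/(ND)$ is an average of laws of such subtuples, and Lemma 3 gives

$$
\sum_\sigma\big(N_j(\sigma)-N_1(\sigma)\big)^+\le\epsilon ND.
$$

For each $\sigma$, create $\max_jN_j(\sigma)$ *frames* with label $\sigma$. Distribute the parcels with this label among them, with at most one parcel of each class per frame. Fill empty places with all-zero messages. The total number of frames is

$$
\sum_\sigma\max_jN_j(\sigma)\le ND(1+d\epsilon). \tag{5}
$$

A frame contains exactly one message for each pipe. To *transmit* it, we use all channels in parallel $n$ times, and each transmitter encodes its own messages with the channel code of Definition 3. Before encoding, each message is added modulo two to an independent uniform dither known to all nodes. Receivers store their outputs.

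### 4) Decoding

The nodes follow a logical clock $\tau=1,2,\ldots$. At tick $\tau$, they perform three steps.

1. Every frame with $\sigma_1=\tau$ is transmitted, one after another.
2. For every frame and every $i$ with $\sigma_i=\tau$, the $i$-th receiver of each channel, if there is one, decodes its output from that frame.
3. For every job with $\tau_{D,d}=\tau$, each sink decodes the source block and recomputes all messages of that job.

Only step 1 uses the channels. We check that every step has the information it needs, provided that no error has yet occurred.

*Messages arrive in time.* By (4), all round-$s$ parcels of a job are transmitted at tick $\tau_{s,1}$. If $b_i$ hears a pipe of class $j$, then $i\le j$, so it decodes that message at tick $\tau_{s,i}$. Round $s$ is therefore complete by step 2 of tick $\tau_{s,d}$. This precedes the transmission of round $s+1$. For $s=D$, it precedes the decoding of the source block.

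*The cognition is available.* When $b_i$ decodes a frame, it needs the frame's messages of classes $j<i$ on that channel. Nothing is needed if $i=1$, and filler messages are known. Otherwise, consider a parcel of class $j<i$ in the frame, and let $\tau'$ be the tuple of its job. By (4),

$$
\sigma_i=\tau'_{D+1,i}>\tau'_{D,d}.
$$

That job has already finished. Since $i\ge2$, node $b_i$ is a sink and has recomputed the parcel.

### 5) Error Analysis

Consider an ideal execution in which every decoder's result is corrected before it is used. The real execution agrees with it up to the first decoding error.

In the ideal execution, the messages are functions of the source. The dithered messages in any one frame are therefore independent and uniform. Each channel decoder consequently has vanishing error probability, and so does each source decoder by Lemma 2. The numbers of frames and jobs do not depend on $n$, so the union bound gives $P_{\rm e}\to0$. Some fixed choice of the dithers performs at least as well as the average.

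By (5), the code has rate at least

$$
\frac{N\lfloor\kappa Dn\rfloor}{nND(1+d\epsilon)}\longrightarrow\frac{\kappa}{1+d\epsilon}.
$$

Letting $\epsilon\to0$ completes the proof. ∎

## Appendix B: The Cut-Set Converse

Fix a $(k,n)$-code and a cut $\mathcal U$. Let $Z_i^{(e)}$ collect the time-$i$ outputs of channel $e$ inside $\mathcal U$, and let $Z_i=(Z_i^{(e)})_e$. Fano's inequality and the independence of the memoryless channels give

$$
\begin{aligned}
&kH(W|W^{(\mathcal U)})-1-kP_{\rm e}\log|\mathcal W|\\
&\quad\le\sum_{i=1}^n I(\mathbf W;Z_i|\mathbf W^{(\mathcal U)},Z^{i-1})\\
&\quad\le\sum_{i=1}^n\sum_e\Big[H(Z_i^{(e)}|\mathbf W^{(\mathcal U)},Z^{i-1})-H(Z_i^{(e)}|X_i^{(e)})\Big],
\end{aligned}
$$

where $\mathcal W$ is the source alphabet.

If $u(e)\in\mathcal U$, then $X_i^{(e)}$ is a function of $(\mathbf W^{(\mathcal U)},Z^{i-1})$, and the bracket is at most zero. Every other bracket is at most $I(X_i^{(e)};Z_i^{(e)})$. By concavity, the total is at most $nC^+(\mathcal U)$, evaluated at the time-averaged input distributions. These distributions do not depend on $\mathcal U$.

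Now take codes with $k/n\ge\kappa$, $k\to\infty$ and $P_{\rm e}\to0$. Passing to a subsequence along which the distributions converge yields (1). ∎

## Appendix C: Proof of Theorem 3

### A. Achievability

Assume (T1), and fix input distributions that satisfy (1) with $\kappa=\kappa_{\rm cs}$.

Let $\mathcal U$ be a cut. For a sink $t\in\mathcal U$, let $\mathcal U_t$ be the set of nodes with a path to $t$ inside $\mathcal U$. Choose $t$ so that $\mathcal Z=\mathcal U_t$ is as small as possible. Every sink $t'\in\mathcal Z$ has $\mathcal U_{t'}\subseteq\mathcal Z$, and hence $\mathcal U_{t'}=\mathcal Z$. It follows that $\mathcal Z$ is a cluster.

Consider a channel $e$ that enters $\mathcal Z$, meaning that its transmitter is outside $\mathcal Z$ and some receiver is inside. By (T1), it has exactly one receiver $b(e)$ in $\mathcal Z$, and this receiver is useful. Moreover $u(e)\notin\mathcal U$, since otherwise $u(e)$ would belong to $\mathcal U_t$. Applying (1) to $\mathcal Z$ gives

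$$
\kappa_{\rm cs}H(W|W^{(\mathcal U)})\le\kappa_{\rm cs}H(W|W^{(\mathcal Z)})\le\sum_{e\text{ entering }\mathcal Z}I\big(X^{(e)};Y^{(e,b(e))}\big). \tag{6}
$$

Suppose that (T2) also holds. Ignore the outputs at receivers that are not useful. Each remaining channel either has one receiver or is heard only by sinks, so Theorem 1 applies. The right side of (6) is at most $C^-(\mathcal U)$ in this pruned network. This proves (a).

Without (T2), divide time into groups of $d$ uses. In the $i$-th use of a group, let each channel be read only by its $i$-th receiver. One group then simulates one use of a point-to-point network, in which the right side of (6) is again at most $C^-(\mathcal U)$. Theorem 1 gives $\kappa^*\ge\kappa_{\rm cs}/d$.

### B. Necessity

If (T1) fails, Example 2 below proves (c).

Suppose that (T1) holds and (T2) fails. Some channel $e$ then has distinct useful receivers $a$ and $b$, where $a$ is not a sink. Choose simple paths from $a$ and from $b$ that avoid $u(e)$, and end each at the first sink that it meets.

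These paths are disjoint. Otherwise, take the path from $a$ together with the path from $b$ up to its first node on the path from $a$. The resulting set has exactly one sink, which all its nodes can reach inside the set. It is a cluster that contains $a$ and $b$ but not $u(e)$, contrary to (T1).

Example 3 below applies to two disjoint paths and completes the proof of (b). ∎

## Appendix D: Counterexamples

In both examples, one channel $e$ is noisy, and noiseless links are placed on selected arcs that avoid $u(e)$. This is possible on the given topology: each other channel gets one input component for each of its selected arcs. All outputs not mentioned are constant. In particular, $u(e)$ receives nothing, so its codeword $\mathbf x(\mathbf w)$ depends only on the source block.

Looseness of the cut-set bound is known for particular relay, diamond and tree networks [18]–[20]. We need examples that fit every offending topology and, in the first case, withstand arbitrarily many rounds of interaction.

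**Example 2 (two receivers in a cluster).** Let $\mathcal Z$ be a cluster that omits $u(e)$ and contains distinct receivers $a$ and $b$ of $e$. Let $W$ be a fair bit observed by every node outside $\mathcal Z$. Nodes in $\mathcal Z$ have no data. Put a one-bit link on each arc inside $\mathcal Z$, and let $c$ be the number of these links.

Channel $e$ has a binary input $X$. It draws independent uniform $\alpha,\beta\in\mathbb F_2^\ell$ and $z\in\mathbb F_2$, and it outputs

$$
Y_a=(\alpha,z),\qquad Y_b=(\beta,\ X\oplus z\oplus\langle\alpha,\beta\rangle).
$$

Thus $X=g(Y_a,Y_b)$ for a balanced function $g$, and given $X=x$ the outputs are uniform on $g^{-1}(x)$.

Only cuts contained in $\mathcal Z$ have positive conditional entropy. Every such cut other than $\mathcal Z$ is entered by a link, because $\mathcal Z$ is a cluster. For $\mathcal Z$ itself, the uniform input gives $I(X;Y_a,Y_b)=1$. Hence $\kappa_{\rm cs}\ge1$.

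We bound $\kappa^*$ by the discrepancy method for direct products; see [21]. Fix a $(k,n)$-code and a sink in $\mathcal Z$. Let $\hat{\mathbf w}$ be its estimate, and put $\hat{\mathbf x}=\mathbf x(\hat{\mathbf w})$. Both are functions of $(\mathbf y_a,\mathbf y_b)$. Let $\mathbb Q$ be the uniform law on these pairs, and put $g_i=g(y_{a,i},y_{b,i})$. Then

$$
1-P_{\rm e}\le2^{-k}\sum_{\mathbf w}2^n\,\mathbb Q[\hat{\mathbf w}=\mathbf w,\ \mathbf g=\mathbf x(\mathbf w)]=2^{n-k}\,\mathbb Q[\hat{\mathbf x}=\mathbf g].
$$

Expanding the indicator of $\hat{\mathbf x}=\mathbf g$ in parities gives

$$
1-P_{\rm e}\le2^{-k}\sum_{\mathcal I\subseteq\{1,\ldots,n\}}\mathbb E_{\mathbb Q}\Big[(-1)^{\sum_{i\in\mathcal I}(\hat x_i+g_i)}\Big]. \tag{7}
$$

Call the $cn$ link bits, followed by $\hat{\mathbf x}$, the *transcript*. Each of its bits is computed from earlier bits and at most one of $\mathbf y_a,\mathbf y_b$. The pairs that produce a given transcript therefore form a product set. There are at most $2^{(c+1)n}$ such sets, and $\hat{\mathbf x}$ is constant on each.

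For independent uniform $\alpha',\beta'\in\mathbb F_2^{\nu}$ and functions $f,f'$ bounded by one in absolute value, orthogonality of the Hadamard matrix gives

$$
\big|\mathbb E\big[f(\alpha')f'(\beta')(-1)^{\langle\alpha',\beta'\rangle}\big]\big|\le2^{-\nu/2}.
$$

Apply this on each product set with $\alpha'=(\alpha_i)_{i\in\mathcal I}$ and $\beta'=(\beta_i)_{i\in\mathcal I}$, after conditioning on all other components. The term for $\mathcal I$ in (7) is then at most

$$
\min\big\{1,\ 2^{(c+1)n-\ell|\mathcal I|/2}\big\}.
$$

Put $\theta=2(c+2)/\ell$, and take $\ell$ large enough that $\theta\le1/2$. The terms with $|\mathcal I|>\theta n$ sum to at most one, and there are at most $2^{nh(\theta)}$ others. Therefore

$$
1-P_{\rm e}\le2^{-k}\big(2^{nh(\theta)}+1\big).
$$

It follows that $\kappa^*\le h(\theta)$, which tends to zero as $\ell\to\infty$.

**Example 3 (a receiver that is not a sink).** Suppose that disjoint paths, both avoiding $u(e)$, lead from receiver $a$ to a sink $t\ne a$ and from receiver $b$ to a sink $t'$, and that they contain no other sinks.

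Let $e$ be the test channel of Example 1, with noisy receiver $a$ and clean receiver $b$. Put one-bit links along the path from $a$ and two-bit links along the path from $b$. Let $W=(W',W'')$ consist of two independent fair bits. Nodes off the paths observe $W$, sink $t$ observes $W''$, and the other nodes have no data.

A cut with positive conditional entropy lies within the paths and contains $t$ or $t'$. Use the uniform input. If the cut contains $t'$, then it contains $b$ or is entered by a two-bit link. If it contains $t$, then its conditional entropy is one, and it contains $a$ or is entered by a one-bit link. Hence $\kappa_{\rm cs}\ge1$.

Fix a $(k,n)$-code. The estimate at $t'$ is a function of $\mathbf x(\mathbf w)\in\{0,1\}^{2n}$. The map $\mathbf w\mapsto\mathbf x(\mathbf w)$ is therefore injective on the set $\mathcal D$ of blocks that $t'$ decodes correctly.

The $n$ bits $j$ sent by $a$ partition its output space $\{0,1\}^{2n}$ into at most $2^n$ sets $\mathcal G_j$. The estimate at $t$ is a function of $(j,\mathbf w'')$. Let $\mathcal F_j$ contain the codewords of those $\mathbf w\in\mathcal D$ that $t$ decodes correctly from $(j,\mathbf w'')$. Each $\mathbf w''$ contributes at most one block, so $|\mathcal F_j|\le2^k$.

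Let $\pi$ be the joint law of a uniform word in $\{0,1\}^{2n}$ and its noisy version at $a$. Then

$$
1-P_{\rm e}\le4^{n-k}\sum_j\pi(\mathcal F_j\times\mathcal G_j).
$$

Put $\rho=1-2p\in(0,1)$. The two-function hypercontractivity theorem [22, Chs. 9–10] states, for indicator functions, that

$$
\pi(\mathcal F\times\mathcal G)\le\Big(\frac{|\mathcal F|}{4^n}\cdot\frac{|\mathcal G|}{4^n}\Big)^{1/(1+\rho)}\quad\text{for all }\mathcal F,\mathcal G\subseteq\{0,1\}^{2n}.
$$

By concavity, $\sum_j(|\mathcal G_j|/4^n)^{1/(1+\rho)}\le2^{n\rho/(1+\rho)}$. Combining these bounds gives

$$
\log(1-P_{\rm e})\le2(n-k)+\frac{k-2n+n\rho}{1+\rho}=\frac{3\rho n-(1+2\rho)k}{1+\rho}.
$$

Hence $\kappa^*\le3\rho/(1+2\rho)<1\le\kappa_{\rm cs}$.
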